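# Descent methods for strongly convex functionals on disjunctive sets in $L^2$: a dimension-free estimate and the exact threshold for convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We minimize a strongly convex functional over the $L^2$-functions whose values lie in a union of finitely many closed, convex sets. The gradient is assumed to be a coercive multiplication operator plus a Lipschitz map which factors through a compact operator, with singular values bounded by a non-increasing null sequence $\{\sigma_n\}$. Such problems may have no solution, and weak limits of feasible points may be infeasible. If $\sum_n\sigma_n/n<\infty$, we bound the 2-variation of any sequence by the $\ell^2$-norm of its steps and stationarity residuals, with a constant independent of the measure space. Consequently, the projected gradient method with standard step sizes converges strongly and almost everywhere from every feasible starting point. For complementarity constraints, the limit is strongly stationary. The summability condition is exact: whenever it fails, there is a problem with three convex pieces for which all weak accumulation points of the iterates are infeasible.

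**Keywords:** complementarity constraint, decomposable set, Macaev ideal, projected gradient method, strong limiting normal cone

**MSC:** 49J53, 49M37, 90C33, 47B10

## 1 Introduction

Complementarity, switching, and cardinality conditions on a control lead to problems of the form

$$\text{Minimize } f(u)\quad\text{s.t.}\quad u\in\mathbb K:=\{u\in L^2(\mathfrak m;\mathbb R^q)\mid u(\omega)\in K_1(\omega)\cup\dots\cup K_N(\omega)\text{ a.e.}\}\tag{1}$$

with closed, convex sets $K_i(\omega)$. A typical objective is $f(u)=\frac12\|Su-y_d\|^2+\frac\alpha2\|u\|^2$, where $S$ is the solution operator of a linear differential equation. The projection onto $\mathbb K$ is computed pointwise, so descent methods are easy to run. We ask whether they converge.

For a non-atomic measure, weak compactness does not answer this question. The weak closure of $\mathbb K$ is its closed convex hull, and Mehlitz and Wachsmuth [2018] showed that weak limits convexify the normals as well. For complementarity constraints, the limiting normal cone therefore gives only weak stationarity. They also found that the *strong* limiting normal cone retains the pointwise geometry, and they asked whether it can be put to analytical use. Harder and Wachsmuth [2021] obtained the corresponding pointwise M-stationarity for minimizers of a class of complementarity problems. However, (1) often has no minimizer, and minimizing sequences then oscillate.

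Our main result shows that the iterates of a descent method do not oscillate in this way. Suppose that $f$ is strongly convex and that $\nabla f$ is a coercive multiplication operator plus a Lipschitz map which factors through a compact operator $T$. Suppose further that the singular values of $T$ are bounded by a non-increasing sequence with

$$\sum_{n=1}^\infty\frac{\sigma_n}{n}<\infty.\tag{2}$$

Any gain of Sobolev regularity on a bounded Lipschitz domain suffices for (2). Then every sequence $\{u_j\}\subset\mathbb K$ with residuals $r_j\in\nabla f(u_j)+\mathcal N^S_{\mathbb K}(u_j)$, where $\mathcal N^S_{\mathbb K}$ is the strong limiting normal cone, satisfies

$$\|u_l-u_k\|^2\le C\Big(\sum_{j=k}^{l-1}\|u_{j+1}-u_j\|^2+\sum_{j=k}^{l}\|r_j\|^2\Big),\qquad k<l.\tag{3}$$

The constant depends neither on $l-k$ nor on the measure space, so it is mesh-independent. For a descent method, the right-hand side is controlled by the decrease of the objective. Hence the whole sequence converges strongly to a pointwise stationary point.

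We also show that (2) cannot be weakened. For every non-increasing null sequence which violates it, we construct a problem with $N=3$ on which the projected gradient method has only infeasible weak accumulation points.

The standard convergence theory for nonconvex descent methods assumes compactness and the Kurdyka–Łojasiewicz inequality, and it concludes that the iterates have finite length, see Attouch et al. [2013], Frankel et al. [2015]. In our setting, compactness is not available a priori and the length can be infinite. Local convergence results for finitely many convex pieces in Euclidean spaces are given by Dao and Tam [2019].

The closest results in Lebesgue spaces are due to D. Wachsmuth [2019, 2022] and Natemeyer and Wachsmuth [2021]. They treat sparsity terms and support constraints, allow nonconvex $f$, and obtain stationarity properties of weak accumulation points and, under additional assumptions, strongly convergent subsequences. For sparsity terms, they use a gap between the zero and nonzero values of the proximal map, which forces the supports to converge. The pieces of a complementarity set touch, so there is no such gap.

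Estimates of the form (3) appear for products of orthogonal projections in Sakai [1995], and our induction on the number of pieces in use resembles an argument of Amemiya and Ando [1965]. Condition (2) defines the Macaev ideal, known from the theory of triangular truncation, see Gohberg and Krein [1970]. We use the chaining idea of Rademacher [1922] and Menchoff [1923], and the moving peak in our counterexample is modeled on Menchoff's divergent orthogonal series. To our knowledge, estimate (3) for disjunctive sets and the exact threshold are new.

Section 2 contains the notation and a maximal inequality. In Section 3, we prove (3) and its consequences, for a class of functionals which also covers $L^0$-costs and $L^0$-constraints. The counterexamples are constructed in Section 4. Section 5 applies the results to control problems with complementarity constraints.

## 2 Notation and preliminary results

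### 2.1 Notation

**Spaces and operators**

Let $(\Omega,\Sigma,\mathfrak m)$ be a complete, σ-finite measure space. Atoms are allowed. We put $H:=L^2(\mathfrak m;\mathbb R^q)$. The Euclidean norm is $|\cdot|$, and $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ denote the norm and inner product of the Hilbert space at hand. The characteristic function of a set $E$ is $\chi_E$.

The singular values of a compact operator $T$ are $s_1(T)\ge s_2(T)\ge\dots$. We use Ky Fan's inequality $s_{m+n-1}(T+T')\le s_m(T)+s_n(T')$.

**Variational analysis**

For $G\colon H\to\mathbb R\cup\{\infty\}$, we denote the Fréchet subdifferential by $\widehat\partial G$. The strong limiting subdifferential $\partial^SG(u)$ consists of the norm limits of sequences $\eta_n\in\widehat\partial G(u_n)$ with $u_n\to u$ and $G(u_n)\to G(u)<\infty$. For the indicator function of a closed set $\mathbb K$, these objects are the Fréchet normal cone $\widehat{\mathcal N}_{\mathbb K}$ and the strong limiting normal cone $\mathcal N^S_{\mathbb K}$.

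For normal integrands, we refer to [Rockafellar and Wets, 1998, Chapter 14]. By Theorem 14.60 there, a function which minimizes the integral of a normal integrand over $H$, with finite value, minimizes the integrand almost everywhere.

**Variation and oscillation**

An interval $I=[s,t]$ of indices is a set $\{s,\dots,t\}$ of integers. The 2-variation of a sequence $x=\{x_k\}_{k\in I}$ in a Hilbert space is

$$\operatorname{Var}_I(x):=\max_{s=k_0<\dots<k_m=t}\Big(\sum_{i=1}^m\|x_{k_i}-x_{k_{i-1}}\|^2\Big)^{1/2}.$$

It is a seminorm, it dominates all $\|x_k-x_l\|$, and $\operatorname{Var}_{[s,t]}\le\operatorname{Var}_{[s,k]}+\operatorname{Var}_{[k,t]}$ for $k\in I$. For a sequence $v$ in $H$, we define the function

$$\operatorname{osc}_I(v)(\omega):=\max_{k,l\in I}|v_k(\omega)-v_l(\omega)|.$$

### 2.2 Preliminary results

The first lemma converts the 2-variation into a pointwise bound.

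**Lemma 2.1.** *Let $V$ be a Hilbert space and $T\colon V\to H$ be compact. Every finite sequence $\{x_k\}_{k\in I}\subset V$ satisfies*

$$\|\operatorname{osc}_I(Tx)\|\le8\operatorname{Var}_I(x)\sum_{i=0}^\infty s_{4^i}(T).$$

*Proof.* We may assume $\operatorname{Var}_I(x)=1$. Let $T=\sum_ns_n\langle\cdot,v_n\rangle e_n$ be a singular value decomposition, and let $T_i$ be the part of this sum with $n\ge4^i$.

Put $X:=\{x_k\mid k\in I\}$. For $i\ge0$, choose a maximal subset $X_i\subset X$ whose points have mutual distances greater than $2^{-i}$. Ordering these points by their indices shows $(\#X_i-1)4^{-i}<1$, so $\#X_i\le4^i$. In particular, $X_0=\{y_0\}$. Moreover, $X_m=X$ for some $m$. By maximality, there are maps $p_i\colon X_{i+1}\to X_i$ with $\|y-p_i(y)\|\le2^{-i}$.

Given $z\in X$, put $y_m:=z$ and $y_i:=p_i(y_{i+1})$. Then $\|z-y_{i+1}\|\le2^{-i}$, and telescoping $T_i(z-y_i)$ gives

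$$T(z-y_0)=\sum_{i=0}^{m-1}\big[(T_i-T_{i+1})(z-y_{i+1})+T_i(y_{i+1}-y_i)\big].$$

The two terms in brackets are bounded pointwise by

$$2^{-i}\Big(\sum_{4^i\le n<4^{i+1}}s_n^2|e_n|^2\Big)^{1/2}\qquad\text{and}\qquad\Big(\sum_{y\in X_{i+1}}|T_i(y-p_i(y))|^2\Big)^{1/2},$$

respectively. These functions do not depend on $z$, and each has norm at most $2s_{4^i}$. The claim follows from $\operatorname{osc}_I(Tx)\le2\max_{z\in X}|T(z-y_0)|$. □

We need a localized version. This is the only place where (2) is used.

**Lemma 2.2.** *Let $\{\sigma_n\}$ be positive and non-increasing with (2), and suppose $s_n(T)\le\sigma_n$. For each $\varepsilon>0$, there is a non-negative $\kappa\in L^2(\mathfrak m)$ such that*

$$\|\chi_E\operatorname{osc}_I(Tx)\|\le(\varepsilon+\|\chi_E\kappa\|)\operatorname{Var}_I(x)$$

*for all $E\in\Sigma$ and all finite sequences $x$ in $V$. Moreover, $\|\kappa\|\le\bar\kappa$, where $\bar\kappa$ depends only on $\varepsilon$ and $\{\sigma_n\}$.*

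*Proof.* By Cauchy condensation, (2) is equivalent to $\sum_i\sigma_{4^i}<\infty$. Hence, by dominated convergence, there is $m$ with $8\sum_i\min\{\sigma_m,\sigma_{4^i}\}\le\varepsilon$.

Let $T'$ be the part of the singular value decomposition with $n\ge m$. Since $s_n(T')\le\min\{\sigma_m,\sigma_n\}$, Lemma 2.1 gives $\|\operatorname{osc}_I(T'x)\|\le\varepsilon\operatorname{Var}_I(x)$. For $\kappa:=(\sum_{n<m}s_n^2|e_n|^2)^{1/2}$, the Cauchy–Schwarz inequality gives $\operatorname{osc}_I((T-T')x)\le\kappa\operatorname{Var}_I(x)$ almost everywhere. We can take $\bar\kappa:=\sqrt m\,\sigma_1$. □

## 3 Descent sequences on disjunctive sets in Lebesgue spaces

A *labeling* is a measurable map $\iota\colon\Omega\to\{1,\dots,N\}$. In this section, we consider $F:=f+G$ under the following hypotheses.

**Assumption 3.1.** *We fix $N\in\mathbb N$, $\alpha\in(0,1]$, and a positive, non-increasing sequence $\sigma=\{\sigma_n\}$ satisfying (2).*

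*(a) The functional $G\colon H\to[0,\infty]$ is proper and lower semicontinuous. There are convex normal integrands $g_1,\dots,g_N\colon\Omega\times\mathbb R^q\to[0,\infty]$ and a $[0,\infty]$-valued function $\Gamma$ on the labelings such that*

$$G(u)=\min_\iota\Big\{\Gamma(\iota)+\int_\Omega g_{\iota(\omega)}(\omega,u(\omega))\,\mathrm d\mathfrak m\Big\}\qquad\forall u\in H,$$

*where the minimum is attained.*

*(b) The functional $f\colon H\to\mathbb R$ is Fréchet differentiable with*

$$\nabla f(u)=Ru+T\Lambda(u)-b.$$

*Here, $b\in H$, and $R$ is the multiplication by a measurable field of symmetric matrices with eigenvalues in $[\alpha,1/\alpha]$. The map $\Lambda$ is 1-Lipschitz from $H$ into a Hilbert space $V$, and $T\colon V\to H$ is linear and compact with $s_n(T)\le\sigma_n$.*

*(c) We have $\langle\nabla f(u)-\nabla f(v),u-v\rangle\ge\alpha\|u-v\|^2$ for all $u,v\in H$.*

The operator $T$ need not be small. Note that $\nabla f$ is Lipschitz with constant $L:=1/\alpha+\sigma_1$.

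**Example 3.2.** For $\Gamma=0$, we obtain $G(u)=\int_\Omega\min_ig_i(\omega,u(\omega))\,\mathrm d\mathfrak m$. This includes the indicator function of a non-empty set $\mathbb K$ as in (1) with measurable $K_i$, as well as $L^0$-costs and capped $L^1$-costs.

The indicator function of $\{u\mid\mathfrak m(\{u\ne0\})\le\tau\}$ is also covered. Here, $g_1$ is the indicator function of $\{0\}$ and $g_2=0$, while $\Gamma(\iota)$ is $0$ if $\mathfrak m(\{\iota=2\})\le\tau$ and $\infty$ otherwise. In all these cases, lower semicontinuity follows from Fatou's lemma.

First, we attach a labeling to each strong limiting subgradient.

**Lemma 3.3.** *If $\eta\in\partial^SG(u)$, there is a labeling $\iota$ with $\eta(\omega)\in\partial g_{\iota(\omega)}(\omega,u(\omega))$ almost everywhere.*

*Proof.* Suppose first that $\eta\in\widehat\partial G(u)$, and let $\iota$ attain the minimum defining $G(u)$. The convex functional $v\mapsto\Gamma(\iota)+\int g_\iota(\cdot,v)\,\mathrm d\mathfrak m$ majorizes $G$ and agrees with it at $u$. Hence it has $\eta$ as a subgradient at $u$. Thus $u$ minimizes $\int(g_\iota(\cdot,v)-\eta\cdot v)\,\mathrm d\mathfrak m$, and therefore it minimizes the integrand almost everywhere. This gives

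$$(u(\omega),\eta(\omega))\in\bigcup_{i=1}^N\operatorname{gph}\partial g_i(\omega,\cdot)\quad\text{a.e.}$$

The union is closed. Passing to almost everywhere convergent subsequences extends the inclusion to $\eta\in\partial^SG(u)$.

Finally, let $\iota(\omega)$ be the smallest admissible index. It is measurable, because admissibility of $i$ is expressed by the equality $g_i(\cdot,u)+g_i^*(\cdot,\eta)=u\cdot\eta$ with finite terms, and the conjugate $g_i^*$ is a normal integrand. □

Now we fix finite sequences $u_0,\dots,u_m$ and $r_0,\dots,r_m$ in $H$ with

$$r_k\in\nabla f(u_k)+\partial^SG(u_k).\tag{4}$$

Put $\eta_k:=r_k-\nabla f(u_k)$ and $x_k:=\Lambda(u_k)$, and let $\iota_k$ be the labelings from Lemma 3.3. Monotonicity of convex subdifferentials yields

$$(\eta_k-\eta_l)\cdot(u_k-u_l)\ge0\quad\text{a.e. on }\{\iota_k=\iota_l\}.\tag{5}$$

For $I=[s,t]\subset[0,m]$, we write $\operatorname{Var}(I):=\operatorname{Var}_I(u)$, so that $\operatorname{Var}_I(x)\le\operatorname{Var}(I)$, and

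$$Q(I)^2:=\sum_{k=s}^{t-1}\big(\|u_{k+1}-u_k\|^2+\|r_k\|^2+\|r_{k+1}\|^2\big).$$

The quantity $Q^2$ is additive over adjacent intervals sharing an endpoint. For $s<t$, the function

$$\mu_I:=2\max_{k\in I}|r_k|+\max_{s\le k<t}|u_{k+1}-u_k|$$

satisfies $\|\mu_I\|\le3Q(I)$.

The next lemma gives a pointwise bound, regardless of how often the label changes.

**Lemma 3.4.** *Put $c_1:=2N/\alpha^2$. For intervals $J\subset I$ with $\#I\ge2$, we have*

$$\max\{\operatorname{osc}_J(u),\operatorname{osc}_J(\eta)\}\le c_1\big(\operatorname{osc}_J(Tx)+\mu_I\big)\quad\text{a.e.}$$

*Proof.* Put $w_k:=\eta_k+Ru_k=r_k-Tx_k+b$. By (5), we have $\alpha|u_k-u_l|\le|w_k-w_l|$ a.e. on $\{\iota_k=\iota_l\}$.

Fix $\omega$ outside a null set, and let $k<l$ be in $J$. Jump from $k$ to the last index $k'\le l$ which carries the label $\iota_k(\omega)$. If $k'<l$, make one step to $k'+1$ and repeat. A label which has been left does not occur again. Thus we reach $l$ after at most $N$ jumps and $N-1$ steps, and

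$$\operatorname{osc}_J(u)\le\frac N\alpha\operatorname{osc}_J(w)+(N-1)\max_{k,k+1\in I}|u_{k+1}-u_k|\le\frac N\alpha\big(\operatorname{osc}_J(Tx)+\mu_I\big).$$

The bound for $\eta$ follows from $\operatorname{osc}_J(\eta)\le\operatorname{osc}_J(w)+\alpha^{-1}\operatorname{osc}_J(u)$. □

We set $c_0:=(4+L)c_1/\alpha$ and $\varepsilon:=1/(4c_0)$, and we take $\kappa$ and $\bar\kappa$ from Lemma 2.2. The weighted number of labels used on $I$ is

$$\Phi(I):=\int_\Omega\kappa(\omega)^2\,\#\{\iota_k(\omega)\mid k\in I\}\,\mathrm d\mathfrak m.$$

It is monotone with respect to inclusion, and $0\le\Phi(I)\le N\bar\kappa^2$.

The following lemma is the key step. If a final part of $I$ uses almost as many labels as $I$ itself, then it controls the displacement over $I$, up to a term which we will absorb.

**Lemma 3.5.** *Let $I=[s,t]$ with $s<t$, and let $I'=[s',t]\subset I$ satisfy $\Phi(I')\ge\Phi(I)-\varepsilon^2$. With $c_2:=c_0(3+\bar\kappa)$, we have*

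$$\|u_t-u_s\|\le\tfrac12\operatorname{Var}(I)+c_2\big(\operatorname{Var}(I')+Q(I)\big).$$

*Proof.* Let $\tau(\omega)$ be the last index in $I$ which carries the label $\iota_s(\omega)$. We patch the iterates together by setting

$$\tilde u:=\sum_{k\in I}\chi_{\{\tau=k\}}u_k,\qquad\tilde\eta:=\sum_{k\in I}\chi_{\{\tau=k\}}\eta_k.$$

By (5), we have

$$\langle\tilde\eta-\eta_s,\tilde u-u_s\rangle\ge0.\tag{6}$$

On $E:=\{\tau<s'\}$, the label $\iota_s(\omega)$ occurs in $I$ but not in $I'$. Hence $\|\chi_E\kappa\|^2\le\Phi(I)-\Phi(I')\le\varepsilon^2$. For

$$\rho:=\chi_E\operatorname{osc}_I(Tx)+\operatorname{osc}_{I'}(Tx)+\mu_I,$$

Lemma 2.2 therefore gives

$$\|\rho\|\le2\varepsilon\operatorname{Var}(I)+(1+\bar\kappa)\operatorname{Var}(I')+3Q(I).\tag{7}$$

Define

$$d:=u_t-u_s,\qquad y:=\nabla f(u_t)-\nabla f(u_s),\qquad a:=\tilde u-u_t,\qquad z:=\tilde\eta-\eta_t+r_t-r_s.$$

We apply Lemma 3.4 with $J=I$ on $E$ and with $J=I'$ outside $E$. This yields $|a|\le c_1\rho$ and $|z|\le2c_1\rho$. Inequality (6) reads $\langle z-y,d+a\rangle\ge0$. Together with Assumption 3.1(c) and $\|y\|\le L\|d\|$, it implies

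$$\alpha\|d\|^2\le\langle y,d\rangle\le\langle z,d+a\rangle-\langle y,a\rangle\le(2+L)c_1\|\rho\|\|d\|+2c_1^2\|\rho\|^2.$$

Distinguishing whether or not $\|d\|\le c_1\|\rho\|$, we obtain $\|d\|\le c_0\|\rho\|$. The claim follows from (7) and $2\varepsilon c_0=1/2$. □

We can now prove the main estimate.

**Theorem 3.6.** *Under Assumption 3.1, there is a constant $C$, depending only on $N$, $\alpha$, and $\sigma$, such that all finite sequences with (4) satisfy*

$$\operatorname{Var}_{[0,m]}(u)^2+\|\operatorname{osc}_{[0,m]}(u)\|^2\le C\Big(\sum_{k=0}^{m-1}\|u_{k+1}-u_k\|^2+\sum_{k=0}^m\|r_k\|^2\Big).$$

*Assumption 3.1(c) is needed only for $u,v\in\{u_0,\dots,u_m\}$.*

*Proof.* Put $C_0:=0$ and $C_{n+1}:=2c_2(C_n+2)$. We show by induction that

$$\Phi(I)<n\varepsilon^2\quad\Longrightarrow\quad\operatorname{Var}(I)\le C_nQ(I).\tag{8}$$

This is vacuous for $n=0$ and trivial for singletons. Assume (8) for $n$, and let $\Phi(I)<(n+1)\varepsilon^2$.

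Choose a partition of $I$ which attains $\operatorname{Var}(I)$, and let $J=[s,t]$ be one of its intervals. Then $\operatorname{Var}(J)=\|u_t-u_s\|$, since otherwise we could improve the partition by refining $J$.

Let $s'\in J$ be the largest index with $\Phi([s',t])\ge\Phi(J)-\varepsilon^2$. If $s'<t$, then

$$\Phi([s'+1,t])<\Phi(J)-\varepsilon^2<n\varepsilon^2,$$

and the induction hypothesis gives

$$\operatorname{Var}([s',t])\le\|u_{s'+1}-u_{s'}\|+\operatorname{Var}([s'+1,t])\le(1+C_n)Q(J).$$

The resulting bound is trivial if $s'=t$. Lemma 3.5 now yields

$$\operatorname{Var}(J)\le\tfrac12\operatorname{Var}(J)+c_2(C_n+2)Q(J),$$

that is, $\operatorname{Var}(J)\le C_{n+1}Q(J)$. Squaring and summing over the partition proves (8) for $n+1$.

Taking $n:=\lfloor N\bar\kappa^2/\varepsilon^2\rfloor+1$ gives the bound for the variation. For the oscillation, Lemmas 3.4 and 2.2 give

$$\|\operatorname{osc}_I(u)\|\le c_1\big((1+\bar\kappa)\operatorname{Var}(I)+3Q(I)\big).$$

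Part (c) of Assumption 3.1 entered only in Lemma 3.5, for pairs of members of the sequence. □

**Theorem 3.7.** *Let Assumption 3.1 hold. Let infinite sequences $\{u_k\}$ and $\{r_k\}$ satisfy (4) and*

$$\sum_k\big(\|u_{k+1}-u_k\|^2+\|r_k\|^2\big)<\infty.\tag{9}$$

*Then $\{u_k\}$ converges in $H$ and almost everywhere to some $\bar u$, and*

$$\Big\|\sup_{l\ge k}|u_l-\bar u|\Big\|^2\le C\sum_{l\ge k}\big(\|u_{l+1}-u_l\|^2+\|r_l\|^2\big).$$

*If $G(u_k)\to G(\bar u)<\infty$, which is automatic for an indicator function, then $-\nabla f(\bar u)\in\partial^SG(\bar u)$.*

*Proof.* Apply Theorem 3.6 to $u_k,\dots,u_m$ and let $m\to\infty$. By monotone convergence, the stated bound holds for the function $\sup_{l,l'\ge k}|u_l-u_{l'}|$. These functions decrease in $k$ and tend to zero in norm, hence almost everywhere. This proves the convergence and the estimate. The last assertion follows from $r_k-\nabla f(u_k)\to-\nabla f(\bar u)$ by a diagonal argument. □

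Since $F$ is bounded below, (9) follows from the sufficient decrease and relative error conditions of Attouch et al. [2013], formulated with $\partial^SG$. We work this out for the proximal gradient method

$$u_{k+1}\in\operatorname*{argmin}_{v\in H}\Big\{\langle\nabla f(u_k),v-u_k\rangle+\frac1{2t_k}\|v-u_k\|^2+G(v)\Big\},\qquad G(u_0)<\infty.\tag{10}$$

We require, for some $\underline t,\gamma>0$, that

$$t_k\ge\underline t,\qquad F(u_{k+1})\le F(u_k)-\gamma\|u_{k+1}-u_k\|^2.\tag{11}$$

By the descent lemma, this holds for any constant step size below $1/\operatorname{Lip}(\nabla f)$, and for the usual backtracking rule.

**Corollary 3.8.** *Under Assumption 3.1, every sequence with (10) and (11) converges in $H$ and almost everywhere. Its limit satisfies $-\nabla f(\bar u)\in\widehat\partial G(\bar u)$ and*

$$\|u_k-\bar u\|^2\le C'\big(F(u_k)-F(\bar u)\big)\qquad\forall k\ge0,\tag{12}$$

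*where $C'$ depends only on $N,\alpha,\sigma,\underline t$, and $\gamma$.*

*Proof.* Since $F$ is bounded below, the steps are square summable. Fermat's rule for (10) shows that (4) holds for $k\ge1$ with

$$r_{k+1}:=\nabla f(u_{k+1})-\nabla f(u_k)-\frac{u_{k+1}-u_k}{t_k},\qquad\|r_{k+1}\|\le(L+1/\underline t)\|u_{k+1}-u_k\|.$$

Thus Theorem 3.7 gives $u_k\to\bar u$, and $G(\bar u)<\infty$ by lower semicontinuity. For each $v\in H$, (10) implies

$$G(u_{k+1})\le G(v)+\langle\nabla f(u_k),v-u_{k+1}\rangle+\frac1{2\underline t}\|v-u_k\|^2.$$

Taking $v=\bar u$ shows $G(u_k)\to G(\bar u)$. Passing to the limit for arbitrary $v$ then shows $-\nabla f(\bar u)\in\widehat\partial G(\bar u)$.

Finally, (11) gives $\gamma\sum_{l\ge k}\|u_{l+1}-u_l\|^2\le F(u_k)-F(\bar u)$. Estimate (12) follows from Theorem 3.7 at the index $k+1$ and the triangle inequality. □

This yields a variational principle with exact stationarity.

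**Corollary 3.9.** *Let Assumption 3.1 hold with $\Gamma=0$. If $F(u)\le\inf F+\delta$, there is $\bar u$ with*

$$-\nabla f(\bar u)\in\widehat\partial G(\bar u),\qquad F(\bar u)\le F(u),\qquad\|u-\bar u\|\le C''\sqrt\delta,$$

*where $C''$ depends only on $N$, $\alpha$, and $\sigma$.*

*Proof.* Problem (10) has a measurable pointwise minimizer by [Rockafellar and Wets, 1998, Theorem 14.37]. Pointwise comparison with $u_k$ shows that it belongs to $H$. Apply Corollary 3.8 with $u_0=u$, $t_k=1/(2L)$, and $\gamma=L/2$. □

For nonconvex $f$, a second-order condition at a single weak accumulation point suffices.

**Corollary 3.10.** *Let Assumption 3.1 hold without (c), and let $f$ be twice continuously differentiable. Let $\{u_k\}$ satisfy (4) and (9), and let $u_{k_j}\rightharpoonup\bar u$. Suppose that $f''(\bar u)$ is coercive and that $f''(v_n)\to f''(\bar u)$ in operator norm whenever $v_n\rightharpoonup\bar u$. Then $u_k\to\bar u$ in $H$ and almost everywhere.*

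*Proof.* After decreasing $\alpha$, we have $f''(\bar u)\ge2\alpha\operatorname{Id}$. There is $\delta>0$ such that, for all large $j$, we have $f''\ge\alpha\operatorname{Id}$ on the closed ball of radius $\delta$ around $u_{k_j}$. Otherwise, this bound would fail along a sequence converging weakly to $\bar u$.

Choose such a $k=k_j$ for which the tail $\vartheta^2$ of (9) satisfies $(\sqrt C+1)\vartheta\le\delta$. If $u_k,\dots,u_l$ lie in the ball, Theorem 3.6 gives $\|u_{l+1}-u_k\|\le(\sqrt C+1)\vartheta\le\delta$. Hence all later iterates lie in the ball, and the proof of Theorem 3.7 applies. □

## 4 Sharpness of the assumptions

In this section, $\{\sigma_n\}$ is any positive, non-increasing null sequence, and

$$\tilde\sigma_n:=\tfrac14\min\{\sigma_{4n},\tfrac12\}.$$

All examples have $q=2$ and

$$f(u)=\tfrac12\|u\|^2-\tfrac12\langle Au,u\rangle-\langle b,u\rangle,\qquad A=A^*,\qquad s_n(A)\le\min\{\sigma_n,\tfrac12\}.\tag{13}$$

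Thus parts (b) and (c) of Assumption 3.1 hold with $\alpha=1/2$. The projected gradient method with step size $1/2$ reads

$$u_{k+1}\in\operatorname{Proj}_{\mathbb K}\big(\tfrac12(u_k+Au_k+b)\big),\tag{14}$$

and it satisfies (11) with $\gamma=1/4$.

### 4.1 Realizing a prescribed forcing

We first show that one part of the domain can exert a prescribed, time-dependent force on another part. The mechanism is a row of cells which switch one after another. Put

$$z^0:=(0,0),\qquad z^1:=(2,0),\qquad z^2:=(3,1).$$

**Lemma 4.1.** *Let $\Omega_0$ be a complete probability space, $H_0:=L^2(\Omega_0;\mathbb R^2)$, and let $P$ be a Borel selection of the projection onto a non-empty, closed set $K_0\subset\mathbb R^2$. Let $\{h_j\}_{j\ge0}\in\ell^2$ be positive, let $\{p_k\}_{k\ge0}\subset H_0$, and let $y_0\in H_0$ take values in $K_0$. Define*

$$y_{k+1}:=P\big(\tfrac12(y_k+p_k)\big),\qquad\phi_j:=(p_{j+1}-p_j)/h_j.$$

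*Suppose that*

*(i) the $\phi_j$ are the columns of a compact operator $W\colon\ell^2\to H_0$ with $s_n(W)\le\tilde\sigma_n$, and*

*(ii) $|\langle\phi_j,y_k\rangle|\le h_j/2$ for all $j,k\ge0$.*

*Let $\Omega$ be the disjoint union of $\Omega_0$ and the intervals $D_j:=[j,j+1)$, $j\ge0$, with Lebesgue measure. Let $\mathbb K\subset H$ consist of the functions with values in $K_0$ on $\Omega_0$ and in $h_j\{z^0,z^1,z^2\}$ on $D_j$. Then there are $f$ as in (13) and $u_0\in\mathbb K$ such that the iterates (14), computed with $P$ on $\Omega_0$, are*

$$u_k|_{\Omega_0}=y_k,\qquad u_k|_{D_j}=\begin{cases}h_jz^2,&j<k,\\h_jz^1,&j=k,\\h_jz^0,&j>k.\end{cases}\tag{15}$$

*Proof.* Choose a positive, non-increasing sequence with

$$\lambda_j\le\min\Big\{\tilde\sigma_{j+1},\frac{h_j}{50h_{j+1}},\frac{h_{j+1}}{50h_j}\Big\}.$$

Terms with index $-1$ are understood to be zero. For $u\in H$, let $u^j\in\mathbb R^2$ be its mean over $D_j$. Extending $\phi_j$ by zero, we define

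$$B_1u:=\sum_j\lambda_ju_1^j\,\chi_{D_{j+1}}(1,0),\qquad B_2u:=\sum_ju_2^j\phi_j,\qquad A:=B_1+B_1^*+B_2+B_2^*.$$

Ky Fan's inequality gives $s_{4n-3}(A)\le4\tilde\sigma_n$, which implies the bound in (13). Put $b:=p_0$ on $\Omega_0$ and $b:=(2h_j-\lambda_{j-1}h_{j-1},3h_j)$ on $D_j$.

Define $u_0$ by (15), and suppose that $u=u_k$ satisfies (15). On $\Omega_0$, we have $Au+b=p_0+\sum_{j<k}h_j\phi_j=p_k$, so the next iterate is $y_{k+1}$. On $D_j$, we have $Au+b=h_j(2+\epsilon_1,3+\epsilon_2)$, where

$$h_j\epsilon_1=\lambda_{j-1}(u_1^{j-1}-h_{j-1})+\lambda_ju_1^{j+1},\qquad h_j\epsilon_2=\langle\phi_j,y_k\rangle.$$

Hence $|\epsilon_1|\le1/10$ and $|\epsilon_2|\le1/2$. Moreover, $\epsilon_1>0$ for $j=k+1$, and $\epsilon_1<0$ for $j>k+1$.

If $u=h_jz$ on $D_j$, the projection selects the point $h_jz'$ which maximizes

$$\big(z+(2+\epsilon_1,3+\epsilon_2)\big)\cdot z'-|z'|^2.$$

The values are as follows.

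| | $z'=z^0$ | $z'=z^1$ | $z'=z^2$ |
|---|---|---|---|
| $z=z^0$ | $0$ | $2\epsilon_1$ | $-1+3\epsilon_1+\epsilon_2$ |
| $z=z^1$ | $0$ | $4+2\epsilon_1$ | $5+3\epsilon_1+\epsilon_2$ |
| $z=z^2$ | $0$ | $6+2\epsilon_1$ | $9+3\epsilon_1+\epsilon_2$ |

In the last two rows, the unique maximizer is $z^2$. In the first row, it is $z^1$ if $\epsilon_1>0$ and $z^0$ if $\epsilon_1<0$. This proves (15) for $k+1$. □

### 4.2 Necessity of the summability condition

Let $\Xi:=\{a\in\mathbb R^2\mid a_1\ge0,\ a_2\ge0,\ a_1a_2=0\}$. The projection onto $\Xi$ keeps the positive part of a largest component and sets the other component to zero. For $a\in\Xi$, we have $|a|=a_1+a_2$.

**Theorem 4.2.** *Suppose that $\sum_n\sigma_n/n=\infty$. There are a non-atomic measure space, a set $\mathbb K$ as in (1) with $N=3$, a functional $f$ as in (13), and $u_0\in\mathbb K$ such that the iterates (14) are bounded and none of their weak accumulation points belongs to $\mathbb K$. Each pointwise set is either $\Xi$ or has three elements, and ties in the projection onto $\Xi$ may be broken by any fixed Borel rule.*

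*Proof.* We apply Lemma 4.1 with $K_0=\Xi$ and $y_0=(1,0)$. Let $\Omega_0:=([0,1]\times\{-1,1\})^{\mathbb N}$, with the completed product of the uniform probability measures and coordinates $(\theta_m,\rho_m)$. In stage $m$, a narrow peak will sweep through the variable $\theta_m$. It pushes each value $y_k(\omega)$ close to the corner of $\Xi$, where a small bias moves it to the axis prescribed by $\rho_m$.

*Step 1: the forcing.* For each integer $c\ge1$, monotonicity gives $\sum_n\sigma_{cn}/n\ge\sum_{l\ge c}\sigma_l/l=\infty$. Consequently, $\sum_n\tilde\sigma_{\nu+3n}/n=\infty$ for each integer $\nu\ge0$.

We choose the parameters of the stages $m=1,2,\dots$ successively, and we omit the index $m$ when it is clear. Put $\delta:=2^{-m}$ and $\nu:=\sum_{m'<m}(2d_{m'}+1)$. Choose $d=d_m$ such that

$$Z:=\sum_{n=1}^d\frac{\tilde\sigma_{\nu+3n}}n\ge\frac{16}{\delta^2},$$

and define

$$a_n:=\frac{\tilde\sigma_{\nu+3n}}Z,\qquad\psi(\theta):=\sum_{n=1}^d\frac{a_n}n\cos(2\pi n\theta).$$

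The $a_n$ are non-increasing, and

$$a_1\le\delta^2/16,\qquad|\psi|\le\psi(0)=1,\qquad\|\psi\|_{L^2(0,1)}\le a_1.$$

Next, choose $\beta=\beta_m>0$ and positive integers $\ell,M$, in this order, such that

$$\beta\le\min\{a_1,\beta_{m-1}\},\qquad\beta(4+\|\psi'\|_\infty)\le\delta^2/4,$$

$$3\cdot2^{-\ell}<2\beta,\qquad M\ge(\ell+1)\max\{1,\|\psi'\|_\infty/\beta\},$$

where $\beta_0:=1$.

Stage $m$ consists of the indices $k_m\le k<k_{m+1}$, where $k_1:=0$ and $k_{m+1}:=k_m+M+2$. We set

$$p_k:=(1-\xi_k)(1,1)+\zeta_k(1,-1),$$

with $\xi_{k_m}:=\zeta_{k_m}:=0$ and

$$\xi_{k_m+1+l}:=\psi(\theta_m-l/M),\qquad\zeta_{k_m+1+l}:=\beta\rho_m,\qquad l=0,\dots,M.$$

Put $h_j:=\delta$ for the first and last index of the stage, and $h_j:=\delta/\sqrt M$ for its $M$ inner indices. Then $\sum_jh_j^2=3\sum_m4^{-m}<\infty$.

*Step 2: condition (i).* Let $W_m$ be the operator whose columns are the $\phi_j$ of stage $m$. Its inner columns are

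$$\frac{\sqrt M}{\delta}\int_{l/M}^{(l+1)/M}\psi'(\theta_m-t)\,\mathrm dt\;(1,1),\qquad l=0,\dots,M-1.$$

The functions $\sqrt M\chi_{[l/M,(l+1)/M)}$ are orthonormal. Periodic convolution with $\psi'$ has the nonzero singular values $\pi a_1,\dots,\pi a_d$, each twice. Thus the inner columns form an operator of rank at most $2d$ whose $(2n-1)$-st singular value is at most $\sqrt2\pi a_n/\delta\le5a_n/\delta$.

The first and last columns are negatives of each other and have norm at most $2a_1/\delta$. They form an operator of rank one and norm at most $3a_1/\delta$. Hence $W_m$ has rank at most $2d+1$, and

$$s_1(W_m)\le8a_1/\delta,\qquad s_{2n+1}(W_m)\le s_{2n}(W_m)\le5a_n/\delta.$$

Since $8a_n/\delta\le\tilde\sigma_{\nu+3n}$, it follows that $s_i(W_m)\le\tilde\sigma_{\nu+i}$ for all $i$.

The columns of $W_m$ have mean zero and depend only on $(\theta_m,\rho_m)$. Therefore, the operators $W_m$ have mutually orthogonal ranges, and the singular values of $W$ are those of all $W_m$ taken together. By the choice of $\nu$, this proves (i).

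*Step 3: condition (ii).* We have

$$2|y_{k+1}|=\max\{0,\ y_{k,1}+1-\xi_k+\zeta_k,\ y_{k,2}+1-\xi_k-\zeta_k\}.$$

Since $\xi_k\le1$, the right-hand side equals $|y_k|+1-\xi_k+e_k$ with $|e_k|\le|\zeta_k|$. Consequently, $|y_k|\le3$ and

$$|y_k|=1+\sum_{i<k}2^{i-k}(e_i-\xi_i).\tag{16}$$

If $i$ belongs to stage $m'$, then $e_i$ depends only on the first $m'$ pairs of coordinates.

Let $j$ belong to stage $m$, and put $\Delta_j:=\xi_{j+1}-\xi_j$. This function has mean zero and depends only on $\theta_m$. It is orthogonal to the constants, to the $\xi_i$ of all other stages, and to the $e_i$ of all earlier stages. The remaining $e_i$ are bounded by $\beta$. Thus (16) gives

$$h_j|\langle\phi_j,y_k\rangle|\le\max_{k_m\le i<k_{m+1}}|\langle\Delta_j,\xi_i\rangle|+\beta\|\Delta_j\|_\infty+3\|\zeta_{j+1}-\zeta_j\|_\infty.\tag{17}$$

Because $\sum_na_n/n=1$, the function

$$t\mapsto\int_0^1\psi(\theta-t)\psi(\theta)\,\mathrm d\theta=\frac12\sum_{n=1}^d\frac{a_n^2}{n^2}\cos(2\pi nt)$$

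is bounded by $a_1/2$ and is Lipschitz with constant $\pi a_1$. For an inner index, the right-hand side of (17) is therefore at most

$$\frac{\pi a_1+\beta\|\psi'\|_\infty}M\le\frac{\delta^2}{2M}=\frac{h_j^2}2.$$

For the first and last index, it is at most $a_1/2+4\beta\le\delta^2/2=h_j^2/2$. This proves (ii), so Lemma 4.1 applies. The iterates (15) are bounded in $H$.

*Step 4: the weak accumulation points.* Fix a point of $\Omega_0$ with $\rho_m=1$. There are $\ell+1$ consecutive values $l\in\{0,\dots,M\}$ with $|\theta_m-l/M|\le(\ell+1)/M$. At the corresponding indices $k$, we have $0\le1-\xi_k\le\beta$, and hence

$$p_{k,2}\le0,\qquad p_{k,1}\ge\beta,\qquad p_{k,1}-p_{k,2}=2\beta.$$

The first inequality implies $y_{k+1,2}\le y_{k,2}/2$. At the last of these indices, we thus have $y_{k,2}<2\beta$, and the other two relations give $y_{k+1}\in(0,\infty)\times\{0\}$.

The iterates stay on this open half-axis as long as $p_{k,1}\ge\max\{p_{k,2},0\}$. This holds for the rest of stage $m$, and throughout stage $m+1$ if $\rho_{m+1}=1$. For every $k$ in stage $m+1$, we conclude that

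$$y_{k,1}\ge\chi_{\{\rho_m=\rho_{m+1}=1\}}|y_k|,\qquad y_{k,2}\ge\chi_{\{\rho_m=\rho_{m+1}=-1\}}|y_k|,$$

where the second inequality follows by symmetry.

By (16), we have $|y_k|\to1$ in $L^2(\Omega_0)$, since $\|e_i\|+\|\xi_i\|\to0$. Both characteristic functions converge weakly to $1/4$ as $m\to\infty$. Hence both components of every weak accumulation point are at least $1/4$ a.e. on $\Omega_0$. Such a point is infeasible. □

Corollary 3.8 and Theorem 4.2 determine the threshold. For a given positive, non-increasing null sequence $\sigma$, the method (10), (11) converges strongly for all problems with the structure (a)–(c) if and only if $\sum_n\sigma_n/n<\infty$. The operator $A$ in the counterexample is indefinite. We do not claim that (2) remains necessary if the compact part is required to be positive semidefinite, or if $N=2$.

### 4.3 Two further limitations

Both of the following examples work for any $\sigma$, however fast it decays.

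**Example 4.3 (infinite length).** Apply Lemma 4.1 with $K_0=\{0\}$, $p_k=0$, and any positive $h\in\ell^2$. By (15),

$$\|u_{k+1}-u_k\|\ge h_k,\qquad\|u_k-\bar u\|^2\ge\sum_{j\ge k}h_j^2.$$

Thus the convergence in Corollary 3.8 can be arbitrarily slow, and $\sum_k\|u_{k+1}-u_k\|^p$ can diverge for all $p<2$. In particular, no argument which yields finite length can prove that corollary.

**Example 4.4 (a smooth constraint).** The finite union of convex sets cannot be replaced by a compact, smooth, algebraic set. Let $\Omega_0=[0,1]$, let $K_0$ be the unit circle, and put $y_0:=(1,0)$. Let $v_m$ alternate between $(1,0)$ and $(0,1)$. With $k_1:=0$, put

$$p_k:=\tfrac12\tilde\sigma_24^{-m}v_m\qquad\text{for }k_m\le k<k_{m+1}.$$

While this force is applied, $y_k$ stays in the first quadrant and its angle to $v_m$ decreases to zero. We can therefore choose $k_{m+1}>k_m$ with $|y_{k_{m+1}}-v_m|\le1/m$.

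Set $h_j:=2^{-m}$ for $j=k_{m+1}-1$. For these indices, $|\phi_j|\le\tilde\sigma_22^{-m}\le h_j/2$. For all other indices, $\phi_j=0$, and we set $h_j:=2^{-j}$. The operator $W$ has rank at most two and norm at most $\tilde\sigma_2$. Lemma 4.1 applies, and the resulting iterates do not even converge weakly.

## 5 Control problems with complementarity constraints

Let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz domain and $H=L^2(\Omega;\mathbb R^{2q})$. We consider

$$\text{Minimize } f(u):=\tfrac12\|Su-y_d\|_Y^2+\tfrac\alpha2\|u-u_d\|^2\quad\text{s.t.}\quad u\in\mathbb C,\tag{18}$$

where $\mathbb C:=\{u\in H\mid u(\omega)\in\Xi^q\text{ a.e.}\}$. Here, $\alpha>0$, $Y$ is a Hilbert space, $S\colon H\to Y$ is bounded and linear, $y_d\in Y$, and $u_d\in H$.

Up to the sign convention for $\Xi$, [Mehlitz and Wachsmuth, 2018, Lemma 3.9 and Corollary 4.6] identify the two stationarity conditions used above. The inclusion $-\nabla f(\bar u)\in\mathcal N^S_{\mathbb C}(\bar u)$ is pointwise M-stationarity, and $-\nabla f(\bar u)\in\widehat{\mathcal N}_{\mathbb C}(\bar u)$ is strong stationarity.

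**Theorem 5.1.** *Suppose that $S^*S$ maps $H$ boundedly into the Sobolev space $H^\theta(\Omega;\mathbb R^{2q})$ for some $\theta>0$. Then the following statements hold for all $y_d$ and $u_d$.*

1. *Every feasible sequence with square summable steps and square summable residuals $r_k\in\nabla f(u_k)+\mathcal N^S_{\mathbb C}(u_k)$ converges in $H$ and almost everywhere to a pointwise M-stationary point.*

2. *From every feasible starting point, the projected gradient method with (11) converges in $H$ and almost everywhere to a strongly stationary point, and (12) holds. The constant in (12) is independent of $y_d$ and $u_d$, and the same constant applies to all discretizations by piecewise constant controls.*

3. *Every feasible $\delta$-minimizer lies within distance $C''\sqrt\delta$ of a strongly stationary $\delta$-minimizer, where $C''$ depends only on $q$, $\alpha$, and $S$.*

*Proof.* The set $\Xi^q$ is a union of $2^q$ closed, convex cones. The singular values of the embedding $H^\theta(\Omega)\hookrightarrow L^2(\Omega)$ are $O(n^{-\theta/d})$, as one sees by extension to a torus and Fourier expansion. Hence Assumption 3.1 holds with $T=S^*S$, $\Lambda=\operatorname{Id}$, and $\min\{\alpha,1/\alpha\}$ in place of $\alpha$. We apply Theorem 3.7 and Corollaries 3.8 and 3.9.

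The piecewise constant functions on a partition form the space $L^2$ of an atomic measure. Restriction to this space replaces $T$ by its compression, which does not increase the singular values. Thus the constants are unchanged. □

The theorem does not require (18) to be solvable, as the last example shows.

**Example 5.2.** Let $\Omega=(0,1)$, $q=\alpha=1$, $Y=L^2(0,1)$, $y_d=0$, $u_d=(1,1)$, and

$$(Su)(t):=\int_0^t\big(u_1(s)-u_2(s)\big)\,\mathrm ds.$$

For $u\in\mathbb C$, we have

$$f(u)=\tfrac12+\tfrac12\|u_1+u_2-1\|^2+\tfrac12\|Su\|^2.$$

Rapid switching between $(1,0)$ and $(0,1)$ shows that the infimum is $1/2$. Along any minimizing sequence, $u_1+u_2\to1$ and $u_1-u_2\rightharpoonup0$. Hence every minimizing sequence converges weakly to the infeasible point $(1/2,1/2)$, and there is no solution. Nevertheless, by Theorem 5.1, every run of the projected gradient method with (11) converges strongly to a strongly stationary point, and the values of $f$ at such points come arbitrarily close to $1/2$.
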